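# Identifiability, Privacy, and Sumset Growth for Linear Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Privacy policies limit the probability $\rho$ that someone is identified, but mechanisms are designed around the parameter $\epsilon$ of differential privacy. We determine what each goal costs for any linear query on a finite universe of $m$ values, with error measured in any norm. Let $V$ be the set of contributions that one record can make, and suppose the database has at least $64|V|\ln(2|V|)$ records. The least average probability of identification is then determined, within a factor of 3, by how much a set of admissible errors must grow when $V$ is added to it. The same quantity for $V-V$ determines the least $\epsilon$ within an additive $\ln 3$.

On such databases, any mechanism with average identification probability $\rho$ can be replaced by a purely differentially private one with twice the error and $\epsilon=2\ln(\rho m)+O(1)$. The coefficient 2 is optimal. For databases of any size $n$, we characterize differential identifiability and pure differential privacy up to $O(\log n)$ factors in error and privacy loss. The mechanisms are not computationally efficient in general.

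## Categories and Subject Descriptors

K.4.1 [**Public Policy Issues**]: Privacy; G.2.1 [**Combinatorics**]

## General Terms

Security, Theory

## Keywords

Differential Privacy; Identifiability; Linear Queries; Plünnecke's Inequality

## 1. INTRODUCTION

Much of data mining rests on sums over records: counts, contingency tables, moments, and gradients. The standard protection for such *linear queries* is differential privacy [7]. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private if

$$\Pr[\mathcal M(D_1)\in T]\le e^{\epsilon}\Pr[\mathcal M(D_2)\in T]+\delta \tag{1}$$

for every set $T$ and all databases $D_1,D_2$ that differ in one record. When $\delta=0$ the guarantee is *pure*, and we write $\epsilon$-differentially private.

Regulations speak of identification instead. Lee and Clifton [12] therefore proposed *$\rho$-differential identifiability*: an adversary who knows every record but one, and has $m$ candidates for it, should never be more than $\rho$ confident in any candidate. They showed that it suffices to take $\epsilon=\ln\frac{(m-1)\rho}{1-\rho}$, which is roughly $\ln(\rho m)$. They also noted that the resulting Laplace noise can exceed what is needed, and that the true risk depends on the values of people outside the database.

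This leaves two questions. How much noise does preventing identification really require? Can a mechanism built only for that purpose be far more accurate than any differentially private one? The known geometric theory of linear queries does not settle either. It works with the convex hull of the possible contributions, which is appropriate for small $\epsilon$. Here $\ln(\rho m)$ is usually large, and the arrangement of the contributions matters.

We answer both questions with a quantity from additive combinatorics. For a finite set $A$, let

$$\mu(A,\alpha)=\inf_E \frac{|E+A|}{|E|},$$

where $E$ ranges over nonempty finite sets of vectors of norm less than $\alpha$. Let $V$ be the set of possible contributions. Suppose records may repeat and the database has at least $64|V|\ln(2|V|)$ of them. Among *all* mechanisms whose error is below $\alpha$ with probability $2/3$, let $\bar\rho^*$ be the least average probability of identification and $\epsilon^*$ the least pure privacy parameter. We prove

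$$\frac{\mu(V,\alpha)}{3m}\le\bar\rho^*\le\frac{\mu(V,\alpha)}{m},\qquad \bigl|\epsilon^*-\ln\mu(V-V,\alpha)\bigr|\le\ln 3. \tag{2}$$

The constants do not depend on the query, the dimension, or the norm.

Identification is thus governed by sums, and differential privacy by differences. Comparing the two gives a converse to the calibration of [12]. On these databases, whatever error is achievable at average risk $\rho$ is achievable, up to a factor of 2, at $\epsilon=2\ln(\rho m)+O(1)$. The hypothesis is an average over one prior and over responses, while the conclusion holds for every pair of neighbors and every response.

That converse fails when the database is smaller than a fixed power of $|V|$. For every size $n$, however, we show that covering numbers of the sumsets $V+\dots+V$ determine what differential identifiability and pure differential privacy can achieve. The loss is a factor $O(\log n)$ in the error and in $\ln(\rho m)$ or $\epsilon$.

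## 2. RELATED WORK

Several papers bound the success of a guessing adversary in terms of differential privacy [1, 3, 11]. Converses are known when the adversary chooses between two candidates [3, 13]. Wang, Ying, and Zhang [23] relate differential privacy to a pairwise form of identifiability under Hamming distortion. A pairwise guarantee is much stronger than a bound on the average success among $m$ candidates, which even an exact release can meet.

Hardt and Talwar [10] began the study of optimal noise for a given linear query. Their work and that of Bhaskara et al. [4] give efficient pure mechanisms within $O(\log^2 d)$ of the optimal Euclidean error in dimension $d$. Nikolov, Talwar, and Zhang [16] treat small databases, losing factors polylogarithmic in $d$ and the universe size. Nikolov and Tang [17] show that Gaussian noise is nearly optimal among unbiased approximately private mechanisms for small $\epsilon$. These bounds depend on a convex hull, and do not describe a discrete universe at large $\epsilon$.

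Optimal noise for all $\epsilon$ is known for particular shapes. Staircase noise is optimal for an interval [9, 21] and for norm balls [15]. Soria-Comas and Domingo-Ferrer [21] consider noise that is constant on a core set and decays in layers around it. Our noise has this form. The new points are that Plünnecke's inequality [18, 19] controls all the layers once the core is chosen correctly, and that the result is nearly optimal for every query.

For small databases we iterate the net mechanism [5], using the exponential mechanism [14] with an inverse sensitivity score [2]. The lower bound is the packing argument of [10]. The resulting parameter is analogous to the entropic scale of Boedihardjo, Strohmer, and Vershynin [6], which gives a partial characterization for metric privacy.

## 3. PRELIMINARIES

This section fixes the model and introduces the quantity that takes the place of sensitivity.

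### 3.1 Notation

The universe $U$ has $m$ elements, and a database is a tuple $D=(x_1,\dots,x_n)\in U^n$. A linear query is $f(D)=\sum_j q(x_j)$ for a map $q:U\to\mathbb R^d$. We assume that $V=q(U)$ has $k\ge2$ elements.

For sets, $A+C=\{a+c:a\in A,c\in C\}$, and $A-C$ is defined likewise. For finite $A$, we write $tA$ for the $t$-fold sumset, with $0A=\{0\}$. For a nonnegative function $g$, we write $|g|=\sum_z g(z)$.

**Table 1: Notation**

| | |
|---|---|
| $m,\ n,\ k$ | Sizes of the universe, the database, and $V$ |
| $\lVert\cdot\rVert$ | An arbitrary norm on $\mathbb R^d$ |
| $B_\alpha$ | Open ball of radius $\alpha$ about 0, with $B_0=\{0\}$ |
| $D'$ | A database with one position left blank |
| $D'+x$ | $D'$ with the blank filled by $x$ |
| $\mathcal S$ | Sensitive range of $f$, the diameter of $V$ |

### 3.2 Problem Statement

A mechanism is any randomized map from $U^n$ to $\mathbb R^d$. It may be biased, and its noise may depend on the data. It is *$\alpha$-accurate* if, for every $D$,

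$$\Pr\bigl[\|\mathcal M(D)-f(D)\|<\alpha\bigr]\ge 2/3. \tag{3}$$

We seek the best protection that an $\alpha$-accurate mechanism can offer. A mechanism is *additive* if it returns $f(D)+Z$ for a noise $Z$ independent of $D$.

Responses are taken to be discrete random variables. The lower bounds extend to general mechanisms by rounding to a grid. Rounding preserves every privacy guarantee used here, and the loss in (3) tends to zero as the grid is refined.

### 3.3 Adversary Model

The adversary knows $U$, the mechanism, and $D'$. The possible worlds $D'+x$, for $x\in U$, are equally likely a priori. Values may repeat, as in the experiments of [12].

DEFINITION 1 (DIFFERENTIAL IDENTIFIABILITY [12]). *$\mathcal M$ is $\rho$-differentially identifiable if, for all $D'$, $x$, and $r$,*

$$\Pr[\mathcal M(D'+x)=r]\le\rho\sum_{x'\in U}\Pr[\mathcal M(D'+x')=r].$$

This bounds the adversary's confidence after every response. A weaker requirement bounds only the chance that the adversary's best guess is right.

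DEFINITION 2 (AVERAGE RISK). *The average risk of $\mathcal M$ is*

$$\bar\rho(\mathcal M)=\max_{D'}\frac1m\sum_r\max_{x\in U}\Pr[\mathcal M(D'+x)=r].$$

An $\epsilon$-differentially private mechanism is $\rho$-differentially identifiable with $\rho m\le e^\epsilon$. A $\rho$-differentially identifiable mechanism has $\bar\rho\le\rho$.

### 3.4 Expansion

DEFINITION 3 (EXPANSION). *For a nonempty finite set $A\subset\mathbb R^d$, the expansion $\mu(A,\alpha)$ is the infimum of $|E+A|/|E|$ over nonempty finite $E\subset B_\alpha$.*

In additive combinatorics this is called a magnification ratio [20]. It detects structure that sensitivity misses. The sets $\{1,99\}$ and $\{1,2,\dots,99\}$ have the same sensitive range and convex hull, but their expansions at $\alpha=1/2$ are 2 and 99.

We need two standard facts. For a function $g$, put $g^A(z)=\max_{a\in A}g(z-a)$.

LEMMA 1. *If $g\ge0$ is summable and supported in $B_\alpha$, then $|g^A|\ge\mu(A,\alpha)\,|g|$.*

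PROOF. For $s>0$ the set $E_s=\{g>s\}$ is finite, and $\{g^A>s\}=E_s+A$. Integrate $|E_s+A|\ge\mu(A,\alpha)|E_s|$ over $s$. □

LEMMA 2 (PLÜNNECKE [19], PETRIDIS [18]). *If $K>\mu(A,\alpha)$, there is a nonempty finite $E\subset B_\alpha$ with $|E+tA|\le K^t|E|$ for all $t\ge0$.*

PROOF. We give Petridis's argument. Start from a finite set with ratio less than $K$. Let $E$ be a nonempty subset of it with the smallest ratio, $K_0=|E+A|/|E|$.

We show that $|E+A+C|\le K_0|E+C|$ for every finite $C$, by adding elements to $C$ one at a time. When $c$ is added, let $F=\{z\in E:z+c\in E+C\}$. Then $|E+C|$ grows by $|E|-|F|$. Since $F+A+c\subseteq E+A+C$, the quantity $|E+A+C|$ grows by at most

$$|E+A|-|F+A|\le K_0(|E|-|F|).$$

Now take $C=(t-1)A$ and induct on $t$. □

## 4. OPTIMAL NOISE

We first build mechanisms from sets of small expansion, and then show that no mechanism does much better.

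### 4.1 Achieving the Bounds

Suppose the noise is uniform on a finite set $E\subset B_\alpha$. Given $D'$, the possible responses form a translate of $E+V$, and each has maximum likelihood $1/|E|$. The average risk is therefore exactly $|E+V|/(m|E|)$.

Uniform noise is not differentially private, because some responses rule out some worlds. To repair this, let $A=V-V$, choose $K>\mu(A,\alpha)$ and $\lambda=e^\epsilon>K$, and take $E$ from Lemma 2. Since $0\in A$, the sets $E+tA$ increase with $t$. On their union define

$$u(z)=\min\{t\ge0: z\in E+tA\},\qquad \Pr[Z=z]\propto\lambda^{-u(z)}.$$

Replacing a record shifts $f(D)$ by some $a\in A$. Because $A=-A$, the shift preserves the union and $|u(z+a)-u(z)|\le1$. Hence adding $Z$ is $\epsilon$-differentially private.

It remains to bound the weight of the outer layers. By Lemma 2,

$$\sum_z\lambda^{-u(z)}=\sum_{t\ge0}\bigl(\lambda^{-t}-\lambda^{-t-1}\bigr)|E+tA|\le|E|\Bigl(1-\frac1\lambda\Bigr)\sum_{t\ge0}\Bigl(\frac K\lambda\Bigr)^t=|E|\,\frac{\lambda-1}{\lambda-K}.$$

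The distribution is thus well defined, and $\Pr[Z\notin E]\le(K-1)/(\lambda-1)$. These calculations prove our first theorem.

THEOREM 1. *For every linear query, norm, and database size:*

*(a) If $K>\mu(V,\alpha)$, some additive mechanism has average risk at most $K/m$ and error always below $\alpha$.*

*(b) If $e^\epsilon>K>\mu(V-V,\alpha)$, some additive $\epsilon$-differentially private mechanism has error below $\alpha$ except with probability at most $(K-1)/(e^\epsilon-1)$.*

### 4.2 Tightness on Large Databases

The lower bounds also cover approximate privacy. Part (c) handles small $\epsilon$, where an additive constant would be too coarse.

THEOREM 2. *Let $n\ge64k\ln(2k)$, and let $\mathcal M$ be $\alpha$-accurate.*

*(a) $\mu(V,\alpha)<3m\,\bar\rho(\mathcal M)$.*

*(b) If $\mathcal M$ is $(\epsilon,\delta)$-differentially private, then $\mu(V-V,\alpha)\le3(e^\epsilon+k^2\delta)$.*

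*(c) If in addition $0<\epsilon\le1/5$, $\delta\le\epsilon/k^2$, and $n\ge64k\ln(2k)/\epsilon^2$, then $\mu(V-V,2\alpha)<1+22\epsilon$.*

PROOF. As in earlier reductions to additive noise [4, 9], we average over databases. Identify each $v\in V$ with one fixed element of $U$ that contributes $v$. Draw $Y$ uniformly from $V^n$, let $n_v$ be the number of times $v$ occurs in $Y$, and set

$$w_v=kn_v/n,\qquad \Delta=\mathbb E\max_v|w_v-1|.$$

For $0<\theta\le1$ we have $\mathbb E\,e^{\pm\theta(n_v-n/k)}\le e^{\theta^2n/k}$. Summing over the $2k$ choices of $v$ and sign, Jensen's inequality gives $\Delta\le k\ln(2k)/(n\theta)+\theta$. With $\theta=1/8$ this yields $\Delta\le1/4$. In case (c), taking $\theta=\epsilon/8$ yields $\Delta\le\epsilon/4$.

Let $Z=\mathcal M(Y)-f(Y)$, and define

$$g_0(z)=\mathbb E\bigl[\min_v w_v\cdot\mathbf 1\{Z=z\}\bigr],\qquad g_1(z)=\mathbb E\bigl[\max_v w_v\cdot\mathbf 1\{Z=z\}\bigr].$$

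Then

$$\sum_{z\in B_\alpha}g_0(z)\ge\tfrac23-\Delta,\qquad |g_1|\le1+\Delta,\qquad |g_1-g_0|\le2\Delta. \tag{4}$$

Choose an independent uniform position $J$, and let $Y'$ be $Y$ with that position left blank. Let $Q_v$ be the distribution of $\mathcal M(Y'+v)-f(Y')$, where $f(Y')$ sums the filled positions. Since $Y_J$ is independent of $Y'$,

$$Q_v(z+v)=\Pr[Z=z\mid Y_J=v]=\mathbb E\bigl[w_v\mathbf 1\{Z=z\}\bigr].$$

Consequently, for all $z$ and $v$,

$$g_0(z)\le Q_v(z+v)\le g_1(z). \tag{5}$$

*(a)* Let $g$ be $g_0$ restricted to $B_\alpha$, so $|g|\ge5/12$. By (5), $g^V(r)\le\max_vQ_v(r)$. Moving the maximum inside the expectation over $Y'$ gives

$$|g^V|\le\mathbb E_{Y'}\sum_r\max_v\Pr[\mathcal M(Y'+v)=r+f(Y')\mid Y']\le m\,\bar\rho(\mathcal M).$$

Lemma 1 now gives $\mu(V,\alpha)\le\frac{12}5m\,\bar\rho(\mathcal M)$.

*(b)* The distributions $Q_v$ and $Q_{v'}$ inherit inequality (1). Hence $\eta_{vv'}=\max(Q_v-e^\epsilon Q_{v'},0)$ has total mass at most $\delta$. Put $\eta(z)=\sum_{v,v'}\eta_{vv'}(z+v')$, so $|\eta|\le k^2\delta$. Using both sides of (5),

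$$g_0(z-v+v')\le Q_v(z+v')\le e^\epsilon Q_{v'}(z+v')+\eta(z)\le e^\epsilon g_1(z)+\eta(z). \tag{6}$$

With $g$ as in (a), this gives $|g^{V-V}|\le\frac54e^\epsilon+k^2\delta$. Divide by $|g|\ge5/12$ and apply Lemma 1.

*(c)* We first show that $\mathcal S/\alpha\le8\epsilon$. Let $t=\lceil2\alpha/\mathcal S\rceil$. If $t\le n$, there are two databases that differ in $t$ records and whose answers are at least $2\alpha$ apart. Applying (1) $t$ times, and using $\delta\le\epsilon/4$, gives

$$\tfrac23\le\tfrac13e^{t\epsilon}+\tfrac14(e^{t\epsilon}-1).$$

Thus $t\epsilon\ge\ln(11/7)>0.45$. If $t>n$, the same bound follows from the assumption on $n$. In either case $2\alpha/\mathcal S>t-1\ge1/(4\epsilon)$, as claimed.

Now use the soft cutoff $\chi(z)=\min\{1,\max(0,2-\|z\|/\alpha)\}$, and let $g=\chi g_0$. This function is supported in $B_{2\alpha}$, and $|g|>0.6$. For $a\in V-V$ we have $\chi(z-a)\le\min\{1,\chi(z)+8\epsilon\}$. By (6),

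$$g^{V-V}\le e^\epsilon(\chi+8\epsilon)g_1+\eta.$$

Summing and using (4),

$$|g^{V-V}|\le e^\epsilon\bigl(|g|+2\Delta+8\epsilon(1+\Delta)\bigr)+\epsilon\le e^\epsilon|g|+12\epsilon.$$

Lemma 1 gives $\mu(V-V,2\alpha)\le e^\epsilon+20\epsilon<1+22\epsilon$. □

Let $\bar\rho^*$, $\rho^*$, and $\epsilon^*$ be the infima, over $\alpha$-accurate mechanisms, of the average risk, the differential identifiability parameter, and the pure privacy parameter.

COROLLARY 1. *If $n\ge64k\ln(2k)$, then (2) holds, and*

$$\mu(V,\alpha)/3\le m\rho^*\le3\mu(V-V,\alpha).$$

PROOF. The lower bounds follow from Theorem 2(a) and (b), and the upper bound on $\bar\rho^*$ from Theorem 1(a). For the other two, write $\mu=\mu(V-V,\alpha)$ and apply Theorem 1(b) with $e^\epsilon=3\mu$ and $K=\mu+2/3$. The failure probability is at most $1/3$. □

It also follows that a small $\delta$ buys almost nothing on these databases. An $\alpha$-accurate $(\epsilon,1/k^2)$-private mechanism can be replaced by an $\alpha$-accurate pure one with parameter $\epsilon+\ln18$. Under the hypotheses of Theorem 2(c), taking $K=1+22\epsilon$ gives a $2\alpha$-accurate pure mechanism with parameter $\ln(1+66\epsilon)\le66\epsilon$.

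### 4.3 From $\rho$ to $\epsilon$

A mechanism with small risk need not be differentially private for any finite $\epsilon$. On a large database, though, a differentially private mechanism can take its place.

THEOREM 3. *Let $n\ge64k\ln(2k)$. Suppose some $\alpha$-accurate mechanism has average risk at most $\rho$, as every $\rho$-differentially identifiable one does. Then for each $\beta\in(0,1)$ there is an additive $\epsilon$-differentially private mechanism with*

$$\epsilon=2\ln(3\rho m)+\ln(1/\beta)$$

*whose error is below $2\alpha$ with probability at least $1-\beta$. The coefficient 2 in $\epsilon$ cannot be lowered, even if the error may grow by any constant factor.*

PROOF. For a nonempty finite $E\subset B_\alpha$, the convolution $g=\mathbf 1_E*\mathbf 1_{-E}$ is supported in $B_{2\alpha}$ and has mass $|E|^2$. For $v,v'\in V$,

$$g(z-v+v')=(\mathbf 1_{E+v}*\mathbf 1_{-(E+v')})(z)\le(\mathbf 1_{E+V}*\mathbf 1_{-(E+V)})(z).$$

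Hence $|g^{V-V}|\le|E+V|^2$, and Lemma 1 gives

$$\mu(V-V,2\alpha)\le\mu(V,\alpha)^2. \tag{7}$$

By Theorem 2(a), the right side is less than $K=(3\rho m)^2$. Apply Theorem 1(b) at radius $2\alpha$ with $e^\epsilon=K/\beta$.

For tightness, divide $U$ into $k$ equal cells, and let $f$ be the histogram under the maximum norm. Releasing it exactly is $\rho$-differentially identifiable with $\rho m=k$, and is $\alpha$-accurate for every $\alpha>0$. No two distinct points of $B_{1/2}$ differ by an integer vector, so

$$\mu(V-V,1/2)=|V-V|=k^2-k+1\ge\tfrac34k^2.$$

By Theorem 2(b), every $\frac12$-accurate pure mechanism has $\epsilon\ge2\ln(\rho m/2)$. □

### 4.4 Databases of Any Size

For arbitrary $n$ we use a coarser measure of growth. Let $N(A,\alpha)$ be the least number of open balls of radius $\alpha$ that cover $A$, and set

$$b_n(\alpha)=\max_{1\le t\le n}\frac{\ln N(tV,\alpha)}{t},\qquad L=\lfloor\log_2n\rfloor+1.$$

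THEOREM 4. *For every linear query, norm, and database size:*

*(a) If an $\alpha$-accurate mechanism is $\rho$-differentially identifiable, then $b_n(2\alpha)\le3\ln(\rho m)$. If it is $\epsilon$-differentially private, then $b_n(2\alpha)\le3\epsilon$.*

*(b) Some $2L\alpha$-accurate mechanism is $\epsilon$-differentially private with $\epsilon=16L\,b_n(\alpha)$. It is therefore $\rho$-differentially identifiable with $\ln(\rho m)\le16L\,b_n(\alpha)$.*

PROOF. *(a)* Fix the last $n-t$ records. Let $P$ be the distribution of the response when the first $t$ records are independent and uniform. Applying Definition 1 to each of these positions shows that every choice of them gives a response distribution at most $(\rho m)^tP$.

Take a maximal subset of $tV$ with pairwise distances at least $2\alpha$. It has at least $N=N(tV,2\alpha)$ points. The open balls of radius $\alpha$ around the corresponding answers are disjoint, and each has $P$-probability at least $\frac23(\rho m)^{-t}$. Hence

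$$N\le\tfrac32(\rho m)^t. \tag{8}$$

If $N\ge2$, then $(\rho m)^t\ge2N/3\ge N^{1/3}$. If $N=1$, then $(\rho m)^t\ge N^{1/3}$ because $\rho\ge1/m$. This proves the first claim. The second follows from $\rho m\le e^\epsilon$.

*(b)* Write $b=b_n(\alpha)$, $A=V-V$, and $t_j=\lfloor n/2^j\rfloor$. The mechanism computes estimates $y_0,\dots,y_L$ and tries to maintain

$$f(D)\in y_j+t_jA+B_{2j\alpha}. \tag{9}$$

Each stage thus halves the number of record changes needed to explain the estimate. Since $t_L=0$, condition (9) for $j=L$ says that the output $y_L$ has error below $2L\alpha$.

Start from $y_0=nv_0$ for a fixed $v_0\in V$, so that (9) holds for $j=0$. Because $tA=tV-tV$, the set $t_{j-1}A$ is covered by at most $N(t_{j-1}V,\alpha)^2\le e^{2bt_{j-1}}$ open balls of radius $2\alpha$. Let $C_j$ be the set of their centers. At stage $j$, give each $c\in C_j$ the score

$$s(c)=\min\Bigl(\{n\}\cup\{t\ge0: f(D)\in y_{j-1}+c+tA+B_{2j\alpha}\}\Bigr).$$

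Choose $c$ with probability proportional to $e^{-8b\,s(c)}$, and set $y_j=y_{j-1}+c$.

Replacing one record changes each score by at most 1. Each stage is therefore $16b$-differentially private, and the $L$ stages together are $16Lb$-differentially private.

Suppose (9) holds at stage $j-1$. Then some center has score 0. Condition (9) can fail at stage $j$ only if the chosen score is at least $t_j+1\ge t_{j-1}/2$. This has probability at most

$$|C_j|\,e^{-4bt_{j-1}}\le e^{-2bt_{j-1}}.$$

If $N(t_{j-1}V,\alpha)=1$, there is only one center and the stage cannot fail. Otherwise $bt_{j-1}\ge\ln2$. Since $t_{j-1}\ge2t_j$, the total failure probability is at most $4^{-1}+4^{-2}+4^{-4}+\dots<1/3$. □

## 5. EXAMPLES

Expansion can be computed exactly in several basic cases. Suppose $A$ consists of $s+1$ consecutive integers and $2\alpha$ is an integer. Then

$$\mu(A,\alpha)=1+\frac{s}{2\alpha}. \tag{10}$$

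To see this, split $E$ into residue classes modulo 1. Each class has at most $2\alpha$ points and gains at least $s$ when $A$ is added. Equality holds for $2\alpha$ points with unit spacing.

**Hours worked.** Lee and Clifton release the mean of hours-per-week in the Adult database, where $V=\{1,\dots,99\}$ and $n=48{,}842$. This size meets the hypothesis of Corollary 1. For $\rho=0.1$ they use $e^\epsilon=98/9$, and their Laplace noise is $\alpha$-accurate for the sum at $\alpha\approx45$. By (10), Theorem 1(b) gives the same protection at $\alpha=30$. Its noise here is a discrete staircase. If an average risk of 0.1 suffices, Theorem 1(a) keeps the error below 6 with certainty.

**Many attributes.** Suppose two queries read separate attributes, and error is the larger of the two errors. Like other magnification ratios [20], expansion multiplies:

$$\mu(A\times A',\alpha)=\mu(A,\alpha)\,\mu(A',\alpha).$$

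Product sets give the upper bound. For the lower bound, add $A\times\{0\}$ and then $\{0\}\times A'$, applying Definition 3 on each fiber.

By (2), the privacy costs of separate attributes therefore add on large databases, while the uncertainty $\ln3$ does not grow. For the $d$ counts of $d$ binary attributes under the maximum norm, with $2\alpha$ an integer and $n\ge64\cdot2^d\ln 2^{d+1}$,

$$\Bigl|\epsilon^*-d\ln\Bigl(1+\frac1\alpha\Bigr)\Bigr|\le\ln3,\qquad \frac13\Bigl(\frac12+\frac1{4\alpha}\Bigr)^d\le\bar\rho^*\le\Bigl(\frac12+\frac1{4\alpha}\Bigr)^d.$$

This refines the known rate $\alpha=\Theta(d/\epsilon)$ [10, 22] to a formula that holds down to exact release.

**Arbitrary counting queries.** Let $V\subseteq[0,1]^d$ under the maximum norm. For $t<\alpha$, one ball covers $tV$. For $t\ge\alpha$, Hoeffding's inequality shows that each point of $tV$ is within $\alpha$ of a rescaled sum of $\lceil t^2\ln(4d)/\alpha^2\rceil$ of its summands. Hence $b_n(\alpha)\le2n\ln(4d)\ln m/\alpha^2$, and Theorem 4 gives error

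$$O\Bigl(L^{3/2}\sqrt{n\ln(4d)\ln m/\epsilon}\Bigr).$$

This recovers the square-root rate of Fitzsimons [8] up to the factor $L^{3/2}$. When $\rho\ge m^{-1/2}$ we may take $\epsilon=\frac12\ln m$, and the dependence on the universe disappears.

**Theorem 3 needs a large database.** Take the histogram with $k=m$ cells under the maximum norm, and round each count down to an even number. This mechanism is 2-accurate. Given $D'$, it has at most $n$ possible responses, so $m\bar\rho\le n$. On the other hand, for $n\ge8$, inequality (8) with $t=8$ shows that a 4-accurate pure mechanism needs $e^{8\epsilon}\ge2m/3$. The conclusion of Theorem 3 with $\beta=1/3$ therefore requires $n=\Omega(k^{1/16})$.

**Theorem 4 cannot hold with constant factors.** Let $V=\prod_{j=1}^J\{0,2^{-j}\}^{2^j}$ under the maximum norm. Covering one coordinate at a time gives

$$\frac1t\ln N(tV,1)\le\sum_{j:\,2^{j+1}\le t}\frac{2^j}t\ln\frac t{2^j}\le3\ln2$$

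for every $t$. Yet (10) and the product rule give $\ln\mu(V,\alpha)\ge J/(4\alpha)$ for every positive integer $\alpha$. Covering numbers see one scale at a time, whereas expansion adds up the costs of all scales.

## 6. CONCLUSION

For linear queries on large databases, the cost of preventing identification is the expansion of the set of contributions. The cost of pure differential privacy is the expansion of its difference set. Giving up differential privacy in favor of identifiability therefore saves at most a factor of 2 in the error and, up to an additive constant, a factor of 2 in the privacy loss.

Several gaps remain. Corollary 1 and (7) locate differential identifiability itself only within those same factors. Our bounds allow repeated values and do not cover databases whose records must be distinct. Nonlinear queries, such as the median or a trained model, lack the translation structure that the proofs use. Finally, we do not know how to compute expansion or sample the noise efficiently in high dimension.
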